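\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\cal R}}
\newcommand{\B}{{\cal B}}
\newcommand{\F}{{\cal F}}
\newcommand{\Hc}{{\cal H}}
\newcommand{\Nb}{{\mathbb{N}}}
\newcommand{\Qb}{{\mathbb{Q}}}
\newcommand{\x}{x^\infty}
\newcommand{\y}{y^\infty}
\newcommand{\m}{{\mathbf m}}
\newcommand{\qed}{\hfill\hbox{\rule{6pt}{6pt}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{col}{Corollary}[section]

\begin{document}
\title{Van Lambalgen's theorem for blind randomness under bounded likelihood ratio or finite mutual information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a computable probability $P$ on pairs of sequences, van Lambalgen's theorem with blind (Hippocratic) conditional randomness can fail.
Takahashi proved it when the likelihood ratio between the conditional probability and a reference probability, computable from the parameter, is suitably bounded and an algorithm certifies one of the bounds.
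We prove the following.
(i) At a random parameter, two-sided bounds along the given sample suffice, with no certifying algorithm.
(ii) When the reference is itself a conditional probability at a random parameter, and effective absolute continuity holds, the lower bound characterizes blind randomness among the sequences random for the reference.
(iii) If the two coordinates have finite mutual information under $P$, the theorem holds for all samples and all random parameters.
(iv) An eventual bound $h(n)$ on $P(dP/d(P_X\times P_Y)>n)$ guarantees the conclusion of (iii) if and only if $\liminf_n h(n)/\sum_{i\geq n}\m(i)=0$, where $\m$ is the universal semimeasure.
\end{abstract}

\section{Introduction}
By van Lambalgen's theorem \cite{vL}, Martin-L\"of (ML) randomness of a pair of sequences under the uniform measure can be checked in two steps: first the parameter, and then the sample with the parameter as an oracle.
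For a general computable probability on pairs, the second step involves a conditional probability that need not be computable.
We give conditions for the theorem in this setting that concern the size of a likelihood ratio and require no algorithm for approximating it.

Write $S$ for the finite binary strings, $\Omega$ for the infinite binary sequences, and $\lambda$ for the uniform probability on $\Omega$.
The length of $s\in S$ is $|s|$, and $s\sqsubset\x$ means that $s$ is a prefix of $\x$.
Put $\Delta(s):=\{\x\mid s\sqsubset \x\}$, $\Delta(s,w):=\Delta(s)\times\Delta(w)$, and $\tilde A:=\bigcup_{s\in A}\Delta(s)$.
The algebra generated by the cylinders of length $n$ is $\F_n$.
A set is effectively open if it is the union of an r.e.\ family of cylinders.
The section of $A\subseteq\Omega^2$ at $\y$ is $A_{\y}:=\{\x\mid(\x,\y)\in A\}$.
A probability $P$ on $X\times Y=\Omega^2$ has marginals $P_X$ and $P_Y$.
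We omit $\Delta$ inside probabilities, and put $P(B\vert w):=P(B\times\Delta(w))/P_Y(w)$.
Logarithms are to base 2.

For any probability $\nu$, computable or not, a blind test relative to $\y$ is a decreasing sequence of sets $U_n$, uniformly effectively open relative to $\y$, with $\nu(U_n)<2^{-n}$ \cite{BGHRS,KH}.
The sequences that lie in $\bigcap_nU_n$ for no such test form the set $\Hc^{\nu,\y}$.
When $\nu$ is computable relative to $\y$, this is the set $\R^{\nu,\y}$ of ML-random sequences relative to $\y$.
Without an oracle we write $\R^\nu$.
We use two standard facts about tests.
The bound $2^{-n}$ may be replaced by any computable nonincreasing bound that tends to $0$ and is valid for large $n$.
Also, if the $U_n$ are not nested but their probabilities decay geometrically, then a random sequence lies in only finitely many of them.

Vovk and V'yugin \cite{VV} extended van Lambalgen's theorem to uniformly computable conditional probabilities.
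Takahashi removed the uniformity.

\begin{theorem}[Takahashi \cite{T08,T11}; see also \cite{BST}]\label{th-known}
Let $P$ be a computable probability on $\Omega^2$ and $\y\in\R^{P_Y}$.\\
(a) The limits $P(s\vert\y):=\lim_{w\to\y}P(s\vert w)$ exist and define a probability on $\Omega$.\\
(b) $\R^P_{\y}\supseteq\Hc^{P(\cdot\vert\y),\y}$.\\
(c) If $P(\cdot\vert\y)$ is computable relative to $\y$, then
\begin{equation}\label{vL}
\R^P_{\y}=\Hc^{P(\cdot\vert\y),\y}.
\end{equation}
\end{theorem}

The conditional probabilities of a computable $P$ can be noncomputable \cite{AFR}, and Bauwens \cite{B} showed that (\ref{vL}) can then fail.
See \cite{BST} for a survey and \cite{T23} for another counterexample.
The positive result closest to ours is the following, in which $a/0:=\infty$ for $a>0$ and $0/0:=0$.

\begin{theorem}[Takahashi {\cite[Theorem 2.1]{T13}}]\label{th-old}
Let $P$ and $Q$ be computable probabilities on $\Omega^2$ and $\y\in\R^{P_Y}\cap\R^{Q_Y}$.
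Let $Q(\cdot\vert\y)$ and a partial function $f:S\to\Qb$ be computable relative to $\y$, and put $r(s):=Q(s\vert\y)/P(s\vert\y)$.
Suppose that\\
(i) $P(s\vert\y)>0$ for all $s\sqsubset\x$, and $\inf_{s\sqsubset\x}r(s)>0$;\\
(ii) $f$ is defined and bounded on an infinite set of prefixes of $\x$;\\
(iii) $r(s)<f(s)$ for every $s$ in the domain of $f$.\\
Then $\x\in\R^P_{\y}$ if and only if $\x\in\Hc^{P(\cdot\vert\y),\y}$.
\end{theorem}

The function $f$ certifies lower bounds for a noncomputable probability, and it must be correct also on strings that are not prefixes of $\x$.
The other sufficient condition in \cite{T13} assumes a computable rate of convergence.

Our Theorem~\ref{th-main} contains Theorem~\ref{th-old} and shows that no certificate is needed when $r$ is bounded away from $0$ and $\infty$ along $\x$.
Theorem~\ref{th-test} is a converse under effective absolute continuity.
From Theorem~\ref{th-main} we also derive a condition on the joint probability (Theorem~\ref{th-tail}).
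In particular, (\ref{vL}) holds at every random parameter whenever the computable probability $P$ has finite mutual information.
Theorem~\ref{ex-A} gives such a $P$ to which Theorem~\ref{th-old} applies at no point.
Theorem~\ref{ex-B} shows that the rate in Theorem~\ref{th-tail} is exact.

\section{Results}
Suppose that a set $E\subseteq S$ is enumerated without repetition.
Call $s\in E$ {\it late} if some proper extension of $s$ is listed before $s$.
A decidable set can be listed in order of length, and then none of its members is late.

\begin{theorem}\label{th-main}
Let $P$ be a computable probability on $\Omega^2$, let $\y\in\R^{P_Y}$, and let $\mu$ be a probability on $\Omega$ that is computable relative to $\y$.
Consider the following conditions on $\x$.
\begin{enumerate}
\item[(L)] There are $c>0$ and a set $E\subseteq S$, with an enumeration computable relative to $\y$, such that $E$ contains infinitely many prefixes of $\x$, and $P(s\vert\y)\geq c\mu(s)$ for each $s\in E$ that is a prefix of $\x$ or is late.
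\item[(U)] There is $C<\infty$ such that $P(s\vert\y)\leq C\mu(s)$ for all $s\sqsubset\x$.
\end{enumerate}
(a) Under (L), $\x\in\R^{\mu,\y}$ implies $\x\in\Hc^{P(\cdot\vert\y),\y}$.\\
(b) Under (U), $\x\in\R^P_{\y}$ implies $\x\in\R^{\mu,\y}$.\\
(c) Under (L) and (U),
\[\x\in\R^P_{\y}\iff\x\in\R^{\mu,\y}\iff\x\in\Hc^{P(\cdot\vert\y),\y}.\]
In particular, taking $E=S$, these equivalences hold whenever
\begin{equation}\label{two-sided}
0<\inf_{s\sqsubset\x}\frac{P(s\vert\y)}{\mu(s)}\leq\sup_{s\sqsubset\x}\frac{P(s\vert\y)}{\mu(s)}<\infty.
\end{equation}
\end{theorem}

To recover Theorem~\ref{th-old}, take $\mu=Q(\cdot\vert\y)$ and $E=\{s\mid f(s)\text{ is defined and }f(s)<K\}$ for a large integer $K$.
Then (U) holds, and the inequality of (L) holds with $c=1/K$ on the whole of $E$.

Part (a) is false for an arbitrary probability $\nu$ in place of $P(\cdot\vert\y)$.
Given $\x=x_1x_2\cdots\in\R^{\lambda,\y}$, let $\nu$ put mass $2^{-k}$ on $x_1\cdots x_{k-1}(1-x_k)000\cdots$ for each $k\geq1$.
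Then $\nu(s)=\lambda(s)$ for every $s\sqsubset\x$.
However, the sequences with at least $n+2$ ones have $\nu$-probability at most $2^{-n-1}$, so $\x\notin\Hc^{\nu,\y}$.
The next lemma excludes this kind of concentration for conditional probabilities.
From now on $\nu$ stands for $P(\cdot\vert\y)$.

\begin{lemma}\label{lem-disjoint}
Let $P,\y,\mu$ be as in Theorem~\ref{th-main}, and let $\x\in\R^{\mu,\y}$.
For each $j\geq1$ let $\B_j$ be a family of pairwise disjoint clopen subsets of $\Omega$, r.e.\ relative to $\y$ uniformly in $j$.
Then for all sufficiently large $j$,
\[\x\in B\in\B_j\ \Rightarrow\ \nu(B)\leq2\cdot4^j\mu(B).\]
\end{lemma}
Proof)
Take a machine that, with oracle $\y$ and input $j$, lists each $B\in\B_j$ with $\mu(B)>0$ once, together with a rational $q\in[\mu(B),2\mu(B)]$.
By suppressing outputs, we may assume that for every oracle and every $j$ the listed numbers are positive and the listed sets are pairwise disjoint.
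This changes nothing for the oracle $\y$.

Fix $j$.
Say that $w\in S$ {\it marks} $(B,q)$ if the pair is listed within $|w|$ steps with oracle $w$, and
\[P(B\times\Delta(w))>4^jqP_Y(w).\]
This relation is r.e.\ uniformly in $j$.
Let $g_j(z^\infty)$ be the sum of $q$ over all pairs $(B,q)$ that are marked by some prefix of $z^\infty$.

For each pair consider the minimal strings $w$ that mark it.
All the resulting rectangles $B\times\Delta(w)$ are pairwise disjoint.
Indeed, minimal strings for the same pair are incomparable.
If two different pairs are marked by comparable strings, then they are listed with a common oracle, so their sets are disjoint.
Summing over these rectangles gives
\[\int g_j\,dP_Y=\sum qP_Y(w)\leq4^{-j}\sum P(B\times\Delta(w))\leq4^{-j}.\]
The sets $\{g_j>2^{-j}\}$ are therefore uniformly effectively open with $P_Y$-probability at most $2^{-j}$.
Since $\y\in\R^{P_Y}$, we have $g_j(\y)\leq2^{-j}$ for large $j$.

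Let $O_j$ be the union of the sets $B$ in the pairs marked by prefixes of $\y$.
These sets are uniformly effectively open relative to $\y$, and $\mu(O_j)\leq g_j(\y)$.
Hence $\x\notin O_j$ for large $j$.
For such $j$, let $\x\in B\in\B_j$.
Randomness of $\x$ gives $\mu(B)>0$, so a pair $(B,q)$ is listed, and no prefix of $\y$ marks it.
Thus $P(B\vert w)\leq4^jq$ for all long $w\sqsubset\y$, and the lemma follows by letting $w\to\y$.
\qed

\medskip
In the proof below, Step 1 and part (b) follow the idea of \cite{T13}.
The repeated truncation of a test in Steps 2 and 3 is adapted from Bienvenu, H\"olzl, Miller and Nies \cite[Lemma 3.3]{BHMN}, who treat the restriction of $\lambda$ to an effectively closed set.
For such a restriction, the set left over after truncation automatically has small mass.
In our setting Lemma~\ref{lem-disjoint} is needed for that.

\medskip\noindent
Proof of Theorem~\ref{th-main})
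(a) Let $\x\in\R^{\mu,\y}$, and suppose that $\x\in\bigcap_nU_n$ for a blind test $(U_n)$ w.r.t.\ $\nu$ relative to $\y$.
All constructions in this part are effective relative to $\y$.

{\it Step 1: late strings.}
Let $U'_n$ be the union of the cylinders $\Delta(s)\subseteq U_n$ with $s$ late.
By compactness these sets are uniformly effectively open.
Summing over the minimal such strings, we get $\mu(U'_n)\leq\nu(U_n)/c$.
If $\x$ had infinitely many late prefixes, it would lie in every $U'_n$, which is impossible.
So the set $E^0$ of members of $E$ that are not late contains infinitely many prefixes of $\x$.

Given an effectively open set $O$, write it effectively as a disjoint union of cylinders $\Delta(u)$.
Let $[O]$ consist of the strings $s$ with $\mu(s)>0$ that, for one of these $u$, are minimal among the members of $E^0$ extending $u$.
Minimality can be checked at the moment $s$ is listed, because any proper prefix of $s$ listed afterwards is late.
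Thus $[O]$ is prefix-free and r.e.\ uniformly in $O$, and its cylinders lie in $O$.
If $\x\in O$, then $[O]$ contains a prefix of $\x$.

We also note that $\mu(\{\x\})=0$, since (L) gives $c\mu(\{\x\})\leq\nu(\{\x\})=0$.

{\it Step 2: truncation inside a cylinder.}
Fix $j\geq1$ and put $\epsilon:=8^{-j}$.
Given $s$ with $\mu(s)>0$, find $n$ with $2^{-n}<\epsilon\mu(s)$.
Start with $A=\emptyset$, and go through the cylinders $Z\subseteq\Delta(s)\cap U_n$ so that each is considered infinitely often.
At stage $t$, test the following inequalities using approximations of precision $2^{-t}$.
\begin{itemize}
\item If $\mu(A\cup Z)<(1-\epsilon)\mu(s)$ is verified for the current cylinder $Z$, add $Z$ to $A$.
\item If $\mu(A)>(1-2\epsilon)\mu(s)$ is verified, halt and output the clopen set $B(s):=\Delta(s)\setminus A$.
\end{itemize}
Let $A(s)$ be the effectively open set produced, whether or not the procedure halts.
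Then
\begin{equation}\label{AB}
\mu(A(s))\leq(1-\epsilon)\mu(s),\qquad\nu(A(s))<\epsilon\mu(s),\qquad\mu(B(s))<2\epsilon\mu(s),
\end{equation}
where the last inequality applies if $B(s)$ is defined.

Suppose that $s\sqsubset\x$ and that the procedure never halts.
Then $\mu(A(s))\leq(1-2\epsilon)\mu(s)$.
As $\mu(\{\x\})=0$, there is a cylinder $Z$ with $\x\in Z\subseteq\Delta(s)\cap U_n$ and $\mu(Z)<\epsilon\mu(s)$, and this cylinder is eventually added.
Consequently,
\begin{equation}\label{alt}
\text{if $s\sqsubset\x$ and $\x\notin A(s)$, then $B(s)$ is defined and contains $\x$.}
\end{equation}

{\it Step 3: iteration.}
For the same $j$, let $F_0:=[\Omega]$ and $F_{i+1}:=\bigcup_{s\in F_i}[A(s)]$.
These sets are prefix-free and uniformly r.e., and $\mu(\tilde F_i)\leq(1-\epsilon)^i$ by (\ref{AB}).
Since $\x\in\tilde F_0$ and $\x$ is $\mu$-random, there is $i$ with $\x\in\tilde F_i\setminus\tilde F_{i+1}$.
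Let $s_j$ be the prefix of $\x$ in $F_i$.
Then $\x\notin A(s_j)$, so $\x\in B(s_j)$ by (\ref{alt}).

Let $\B_j$ be the family of all the sets $B(s)$, $s\in\bigcup_iF_i$, that are defined.
It is r.e.\ uniformly in $j$.
Its members are pairwise disjoint, because the $\tilde F_i$ decrease and $B(s)\subseteq\Delta(s)\setminus\tilde F_{i+1}$ for $s\in F_i$.
By (L), Lemma~\ref{lem-disjoint} and (\ref{AB}), for all large $j$ we have
\[c\mu(s_j)\leq\nu(s_j)=\nu(A(s_j))+\nu(B(s_j))\leq(8^{-j}+4\cdot2^{-j})\mu(s_j).\]
Since $\mu(s_j)>0$, this is a contradiction.

(b) We may take $C$ to be a positive integer.
Let $\x\notin\R^{\mu,\y}$.
Then some machine, with oracle $\y$ and input $n$, lists pairs $(s,q)$ with rational $q>\mu(s)$, such that $\sum q\leq2^{-n}$ and one of the strings $s$ is a prefix of $\x$.
By suppressing outputs, we may assume that $q>0$ and $\sum q\leq2^{-n}$ for every oracle.

Let $H_{n,s,q}$ be the union of the $\Delta(w)$ such that $(s,q)$ is listed on input $n$ with oracle $w$ and $P(s,w)<CqP_Y(w)$.
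The sets $W_n:=\bigcup_{s,q}\Delta(s)\times H_{n,s,q}$ are uniformly effectively open.
Using the minimal such $w$ for each pair, we obtain
\[P(W_n)\leq C\sum_{s,q}qP_Y(H_{n,s,q})=C\int\sum_{s,q}q\,1_{H_{n,s,q}}\,dP_Y\leq C2^{-n}.\]
A listed pair with $s\sqsubset\x$ satisfies $\nu(s)\leq C\mu(s)<Cq$, and so $\y\in H_{n,s,q}$.
Hence $(\x,\y)\in\bigcap_nW_n$, and $\x\notin\R^P_{\y}$.

(c) Combine (a), (b) and Theorem~\ref{th-known} (b).
\qed

\subsection{Likelihood ratio test for blind randomness}
In this subsection $P$ and $Q$ are computable probabilities on $\Omega^2$, and we assume that
\begin{equation}\label{setting}
\y\in\R^{P_Y}\cap\R^{Q_Y}\quad\text{and}\quad\mu:=Q(\cdot\vert\y)\text{ is computable relative to }\y.
\end{equation}
Put
\[L(\y):=\Bigl\{\x\in\R^{\mu,\y}\ \Big|\ \inf_{s\sqsubset\x}\frac{P(s\vert\y)}{Q(s\vert\y)}>0\Bigr\}.\]
Theorem~\ref{th-main} (a) and Theorem~\ref{th-known} (b) give
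\begin{equation}\label{chain}
L(\y)\subseteq\Hc^{P(\cdot\vert\y),\y}\subseteq\R^P_{\y}.
\end{equation}
To reverse these inclusions, we cover the points at which the ratio is small.
The sets $T_n$ in the next proof are a form of Takahashi's device of comparing $Q(\cdot\vert w)$ with the output of a program for $\mu$; see \cite{T11} and \cite[Section 6]{BST}.

\begin{lemma}\label{lem-cover}
Under (\ref{setting}), there are uniformly effectively open sets $V_m,D_m\subseteq\Omega^2$, $m\geq1$, such that $V_m\supseteq V_{m+1}$ and\\
(a) $P(D_m)\leq2^{-m}$,\\
(b) $Q(V_m\setminus D_m)\leq7\cdot2^{-m}$ and $\mu((V_m\setminus D_m)_{\y})\leq5\cdot2^{-m}$,\\
(c) if $\x\in\R^{\mu,\y}$ and $(\x,\y)\notin V_m$ for some $m$, then $\x\in L(\y)$.
\end{lemma}
Proof)
Write $\|a-b\|_i:=\sum_{|s|=i}|a(s)-b(s)|$.
Take a machine that, with oracle $\y$, outputs rational vectors $a_0,a_1,\ldots$ with $\|a_i-\mu\|_i<2^{-i-2}$.
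When $Q_Y(w)>0$ we can compute $Q(\cdot\vert w)$.
So there is a procedure on inputs $(n,w)$ that halts exactly when $Q_Y(w)>0$ and behaves as follows.
It accepts only if the machine outputs $a_0,\ldots,a_n$ within $|w|$ steps with oracle $w$, and $\|a_i-Q(\cdot\vert w)\|_i<2^{-i-1}$ for all $i\leq n$.
It does accept if these outputs appear and the distances are less than $2^{-i-2}$.

Let $T_0$ be the set of minimal strings accepted for $0$.
Let $T_{n+1}$ be the set of strings that are minimal among those that are accepted for $n+1$ and properly extend a member of $T_n$.
The $T_n$ are prefix-free.
They are uniformly r.e., since the procedure halts on all prefixes of an accepted string.
For each $n$ all long prefixes of $\y$ are accepted, so $\y$ has a prefix $y^{(n)}\in T_n$.
If $i\leq n$, $w\in T_i$, and $w'\in T_n$ extends $w$, then both strings yield the same $a_i$.
Hence
\begin{equation}\label{stable}
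|Q(A\vert w)-Q(A\vert w')|\leq2^{-i}\quad\text{for all }A\in\F_i.
\end{equation}
Define
\begin{align*}
V_m&:=\bigcup\{\Delta(s,w)\mid n\geq m,\ w\in T_n,\ |s|\leq n,\ P(s,w)<4^{-m}Q(s,w)\},\\
D_m&:=\bigcup\{\Delta(s,w)\mid n\geq m,\ w\in T_n,\ |s|=n,\ P(s,w)<2^{-m}Q(s,w)\}.
\end{align*}
We call $n$ the level of the rectangle.

(a) Any two rectangles in the definition of $D_m$ are nested or disjoint.
Summing over the maximal ones gives $P(D_m)\leq2^{-m}$.

(b) Fix $m$.
Let $w\in T_n$ with $n\geq m$, and let $w_i$ be its prefix in $T_i$, for $m\leq i\leq n$.
Let $V^w$ be the union of the $\Delta(s)$ such that, for some $i\in[m,n]$, the rectangle $\Delta(s,w_i)$ occurs at level $i$ in the definition of $V_m$.
Define $D^w$ in the same way from $D_m$, and put $N^w:=V^w\setminus D^w\in\F_n$.

Suppose that $\Delta(s,w_i)$ occurs at level $i$ in $V_m$.
The set $\Delta(s)\setminus D^{w_i}$ is a union of cylinders $\Delta(u)$ with $|u|=i$ and $Q(u,w_i)\leq2^mP(u,w_i)$.
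Therefore
\[Q(\Delta(s)\setminus D^{w_i}\vert w_i)\leq\frac{2^mP(s,w_i)}{Q_Y(w_i)}\leq2^{-m}Q(s\vert w_i).\]
Take the maximal cylinders among those defining $V^w$, and assign to each one a level at which it occurs.
This partitions $V^w$ into sets $A_i\in\F_i$, $m\leq i\leq n$, with $Q(A_i\setminus D^{w_i}\vert w_i)\leq2^{-m}Q(A_i\vert w_i)$.
Since $D^{w_i}\subseteq D^w$, two applications of (\ref{stable}) give
\begin{equation}\label{Nw}
Q(N^w\vert w)\leq\sum_{i=m}^n\bigl(2^{-m}Q(A_i\vert w)+2\cdot2^{-i}\bigr)\leq5\cdot2^{-m}.
\end{equation}
By (\ref{stable}) and (\ref{Nw}), $\mu(N^{y^{(n)}})\leq5\cdot2^{-m}+2^{-n}$.
Every point of $(V_m\setminus D_m)_{\y}$ lies in $N^{y^{(n)}}$ for all large $n$, so Fatou's lemma gives the second bound in (b).

For the first bound, fix $k\geq m$ and let $V_{m,k}$ be the union of the rectangles of $V_m$ of level at most $k$.
For $w\in T_n$, put $G^w:=\Delta(w)\setminus\tilde T_{n+1}$ if $m\leq n<k$, and $G^w:=\Delta(w)$ if $n=k$.
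The sets $G^w$ are pairwise disjoint, and $V_{m,k}\setminus D_m\subseteq\bigcup_wN^w\times G^w$.
For $n<k$, let $w'$ range over the extensions of $w$ in $T_{n+1}$.
By (\ref{stable}),
\begin{align*}
Q(N^w\times G^w)&=Q(N^w\vert w)Q_Y(w)-\sum_{w'}Q(N^w\vert w')Q_Y(w')\\
&\leq Q(N^w\vert w)Q_Y(G^w)+2^{-n}Q_Y(w).
\end{align*}
The resulting inequality is trivial for $n=k$.
Summing over $w$ and using (\ref{Nw}), we get
\[Q(V_{m,k}\setminus D_m)\leq5\cdot2^{-m}+\sum_{n\geq m}2^{-n}=7\cdot2^{-m}.\]
Now let $k\to\infty$.

(c) The union of the $\Delta(w)$ with $P_Y(w)>KQ_Y(w)$ is effectively open uniformly in $K\in\Nb$, and has $Q_Y$-probability at most $1/K$.
Since $\y\in\R^{Q_Y}$, there is $K$ with $P_Y(w)\leq KQ_Y(w)$ for all $w\sqsubset\y$.
If $(\x,\y)\notin V_m$, $s\sqsubset\x$ and $n\geq\max(m,|s|)$, it follows that $P(s\vert y^{(n)})\geq4^{-m}K^{-1}Q(s\vert y^{(n)})$.
Let $n\to\infty$.
\qed

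\medskip
For probabilities $R$ and $R'$ on the same space, we let $dR/dR'$ be $\infty$ on an $R'$-null set that carries the singular part of $R$.
Then for every Borel set $A$,
\begin{equation}\label{ac}
R(A)\leq nR'(A)+R(dR/dR'>n).
\end{equation}
The classification by likelihood ratio in \cite[Section 2.1]{T13} assumes that the ratio can be approximated effectively.
The following test for conditional probabilities makes no such assumption.

\begin{theorem}\label{th-test}
Assume (\ref{setting}).
Suppose that $\nu(d\nu/d\mu>n)\leq h(n)$ for all $n$, where $h$ is computable, nonincreasing and tends to $0$.
Then
\[\Hc^{P(\cdot\vert\y),\y}=L(\y).\]
\end{theorem}
Proof)
By (\ref{chain}), it is enough to show that each $\x\in\Hc^{\nu,\y}$ is in $L(\y)$.
A test $(U_n)$ w.r.t.\ $\mu$ satisfies $\nu(U_n)\leq n2^{-n}+h(n)$ by (\ref{ac}).
Hence $\x\in\R^{\mu,\y}$.

We estimate the section of $D_m$ as in \cite[Lemmas 1 and 2]{BST}.
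The union of the $\Delta(w)$ with $P(D_m\cap(\Omega\times\Delta(w)))>2^{-m/2}P_Y(w)$ is effectively open uniformly in $m$, and has $P_Y$-probability at most $2^{-m/2}$.
So it does not contain $\y$ when $m$ is large.
For such $m$, let $A\subseteq(D_m)_{\y}$ be clopen.
By compactness, $A\times\Delta(w)\subseteq D_m$ for all long $w\sqsubset\y$, whence $\nu(A)\leq2^{-m/2}$.
Thus $\nu((D_m)_{\y})\leq2^{-m/2}$.
Together with Lemma~\ref{lem-cover} (b) and (\ref{ac}), this gives
\[\nu((V_m)_{\y})\leq2^{-m/2}+5m2^{-m}+h(m)\]
for large $m$.
Therefore $\x\notin(V_m)_{\y}$ for some $m$, and Lemma~\ref{lem-cover} (c) applies.
\qed

\medskip
Under the hypotheses of Theorem~\ref{th-test}, condition (L) is therefore necessary as well as sufficient for the blind randomness of a $\mu$-random sequence.

\subsection{Sufficient condition on the joint probability}
Let $\m$ be a universal lower semicomputable semimeasure on $\Nb$.
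Thus $\sum_i\m(i)\leq1$, and $\m$ dominates every nonnegative, lower semicomputable, summable sequence up to a constant factor.
Put
\[\kappa(n):=\sum_{i\geq n}\m(i).\]
This function tends to $0$ very slowly:
\begin{equation}\label{slow}
h(n)/\kappa(n)\to0\quad\text{for every computable nonincreasing $h$ that tends to $0$.}
\end{equation}
To see this, choose a computable increasing sequence $n_j$ with $h(n_j)<4^{-j}$.
There is $c>0$ such that $\kappa(n)\geq\m(n_{j+1})\geq c2^{-j}$ whenever $n_j\leq n<n_{j+1}$.

\begin{theorem}\label{th-tail}
Let $P$ and $Q$ be computable probabilities on $\Omega^2$ such that
\begin{equation}\label{tail}
\liminf_{n\to\infty}\frac{P(dP/dQ>n)}{\kappa(n)}=0.
\end{equation}
Then $\R^{P_Y}\subseteq\R^{Q_Y}$.
Moreover, for every $\y\in\R^{P_Y}$ such that $Q(\cdot\vert\y)$ is computable relative to $\y$,
\[\R^P_{\y}=\Hc^{P(\cdot\vert\y),\y}=L(\y).\]
\end{theorem}

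The case $Q=P$ is Theorem~\ref{th-known} (c).
For the proof we need a lower bound on open sets around a random point.
We obtain it by the painting argument of Bienvenu and Shen \cite[Theorem 11]{BS}, which is related to work of Ku\v cera and Slaman \cite{KS}.

\begin{lemma}\label{lem-paint}
Let $R$ be a computable probability on $\Omega$ or $\Omega^2$, and let $(U_n)$ be a decreasing sequence of uniformly effectively open sets.
If $\bigcap_nU_n$ contains a point $z\in\R^R$, then $\inf_nR(U_n)/\kappa(n)>0$.
\end{lemma}
Proof)
This is clear if $R(\{z\})>0$, so let $R(\{z\})=0$.
For rational $\epsilon>0$ we enumerate pairwise disjoint open sets $O_n\subseteq U_n$, all initially empty.
Go through the pairs $(n,Z)$, where $Z\subseteq U_n$ is a cylinder, so that each is considered infinitely often.
If the approximations available at the current stage verify $R(O_n)+R(Z)<\epsilon\m(n)$, add to $O_n$ the part of $Z$ that is not yet in any $O_i$.

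The union of the $O_n$ is effectively open uniformly in $\epsilon$ and has probability at most $\epsilon$.
Choose $\epsilon$ for which it does not contain $z$.
If the final set $O_n$ satisfied $R(O_n)<\epsilon\m(n)$, a small cylinder around $z$ would eventually be accepted.
So $R(O_n)=\epsilon\m(n)$ for all $n$, and
\[R(U_n)\geq\sum_{i\geq n}R(O_i)=\epsilon\kappa(n).\]
\qed

\medskip\noindent
Proof of Theorem~\ref{th-tail})
Put $\tau(n):=P(dP/dQ>n)$.
If $(U_n)$ is a test w.r.t.\ $Q$, then $P(U_n)\leq n2^{-n}+\tau(n)$ by (\ref{ac}).
By (\ref{slow}), (\ref{tail}) and Lemma~\ref{lem-paint}, $\bigcap_nU_n$ contains no $P$-random point.
Thus $\R^P\subseteq\R^Q$.
Since $P_Y(A)\leq nQ_Y(A)+\tau(n)$ for all Borel $A$, the same argument gives $\R^{P_Y}\subseteq\R^{Q_Y}$.

Let $\y$ be as in the theorem, so that (\ref{setting}) holds, and let $\x\in\R^P_{\y}$.
Then $\x\in\R^Q_{\y}=\R^{\mu,\y}$ by Theorem~\ref{th-known} (c).
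By (\ref{ac}), the sets of Lemma~\ref{lem-cover} satisfy
\[P(V_m)\leq P(D_m)+P(V_m\setminus D_m)\leq(1+7m)2^{-m}+\tau(m).\]
Using (\ref{slow}), (\ref{tail}) and Lemma~\ref{lem-paint} again, we get $(\x,\y)\notin V_m$ for some $m$.
Hence $\x\in L(\y)$, and all the inclusions in (\ref{chain}) are equalities.
\qed

\medskip
Let $D(P\Vert Q):=\int\log(dP/dQ)\,dP$ be the Kullback--Leibler divergence.
The mutual information of the two coordinates under $P$ is $I(X;Y):=D(P\Vert P_X\times P_Y)$.

\begin{col}\label{col-info}
Let $P$ be a computable probability on $\Omega^2$.\\
(a) If $Q$ is a computable probability with $D(P\Vert Q)<\infty$, then (\ref{vL}) holds for each $\y\in\R^{P_Y}$ such that $Q(\cdot\vert\y)$ is computable relative to $\y$.\\
(b) If $I(X;Y)<\infty$, or more generally if (\ref{tail}) holds for $Q=P_X\times P_Y$, then (\ref{vL}) holds for all $\y\in\R^{P_Y}$.
\end{col}
Proof)
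If $D(P\Vert Q)<\infty$, then the positive part of $\log(dP/dQ)$ is $P$-integrable.
By Markov's inequality, there is an integer $K$ with $P(dP/dQ>n)\leq K/\log n$ for $n\geq2$.
So (\ref{tail}) follows from (\ref{slow}).
For $Q=P_X\times P_Y$, the conditional probability is $P_X$, which is computable.
\qed

\subsection{Examples}
Our first example separates the results above from Theorem~\ref{th-old}.
It lets a halting computation affect the probability only at a fine scale of the parameter.
This idea is due to Ackerman, Freer and Roy \cite{AFR}, and is also used in \cite{T13,B}.

\begin{theorem}\label{ex-A}
There is a computable probability $P$ on $\Omega^2$, with uniform marginals and $I(X;Y)\leq1/2$, such that for every $\y\in\R^{P_Y}$:\\
(a) each infinite subset of $S$ that is r.e.\ relative to $\y$ contains a string $s$ with $P(s\vert\y)=0$;\\
(b) $P(\cdot\vert\y)$ is not computable relative to $\y$, and the hypotheses of Theorem~\ref{th-old} fail for all $\x$, $Q$ and $f$;\\
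(c) (\ref{vL}) holds, and every $\x\in\R^P_{\y}$ satisfies (\ref{two-sided}) with $\mu=\lambda$.
\end{theorem}
Proof)
Let $M_1,M_2,\ldots$ be an effective list of the oracle machines that enumerate strings, with each machine occurring infinitely often.
We assume that in $t$ steps a machine reads at most the first $t$ oracle bits.
Given any $\y$, call $j$ {\it active} if $M_j$ with oracle $\y$ lists a string of length greater than $2j$.
In that case let $t_j$ be the step at which the first such string appears.
Let $u_j$ be its prefix of length $2j$, let $b_j$ be its next bit, and put $p_j:=2^j3^{t_j}$.
The numbers $p_j$ are distinct.
From the first $k-1$ bits of $\y$ we can decide whether $k=p_j$ for some active $j$, and if so find $j$, $u_j$ and $b_j$.

Let $\nu_{\y}$ be the law of a sequence generated by fair coin tosses, with one exception: after a prefix $u_j$ with $j$ active, the next bit is a copy of bit $p_j$ of $\y$.
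Put $P(A\times B):=\int_B\nu_{\y}(A)\,d\lambda(\y)$.

The number $2^{|s|}\nu_{\y}(s)$ is a product with one factor for each active $j$ such that $u_j$ is a proper prefix of $s$.
The factor is $2$ if bit $2j+1$ of $s$ equals bit $p_j$ of $\y$, and is $0$ otherwise.
Let $r_k(s)$ be the product of the factors with $p_j\leq k$.
It is computable from $s$ and the first $k$ bits of $\y$.
For fixed $s$, the sequence $(r_k(s))_k$ is a bounded martingale under $\lambda$, starts at $1$, and is eventually equal to $2^{|s|}\nu_{\y}(s)$.
Hence
\[P(s,w)=2^{-|s|-|w|}r_{|w|}(s)\quad\text{for }w\sqsubset\y.\]
So $P$ is computable, its marginals are uniform, and $P(\cdot\vert\y)=\nu_{\y}$.

Let $N(\x,\y)$ be the number of active $j$ with $u_j\sqsubset\x$.
Then $r_k(s)\leq2^{N(\x,\y)}$ for $s\sqsubset\x$, and $\nu_{\y}(u_j)\leq2^{j-1}2^{-2j}$.
The divergence is the supremum of the divergences on the finite algebras $\F_n\otimes\F_n$ (see \cite{G}).
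Therefore
\[I(X;Y)\leq\int N\,dP\leq\sum_{j\geq1}2^{-j-1}=\frac12.\]

(a) Let $\y\in\R^\lambda$, and suppose that a machine $M$ lists an infinite set with oracle $\y$.
Then all $j$ with $M_j=M$ are active.
For these $j$, regard $b_j$ as a prediction of bit $p_j$ of the oracle, made from the earlier bits.
Order the predictions by position.
The oracles for which the first $n$ predictions exist and are correct form an effectively open set, uniformly in $n$, of probability at most $2^{-n}$.
So some prediction is wrong for $\y$, and the corresponding listed string has $\nu_{\y}$-probability $0$.

(b) By (a), the infinite set $\{s\mid P(s\vert\y)>0\}$ is not r.e.\ relative to $\y$.
This proves the first claim.
Under the hypotheses of Theorem~\ref{th-old}, the set $\{s\mid f(s)\text{ is defined and }Q(s\vert\y)>0\}$ would be infinite and r.e.\ relative to $\y$.
By (iii) of that theorem, all its members would satisfy $P(s\vert\y)>0$, contrary to (a).

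(c) Theorem~\ref{th-tail} applies with $Q=\lambda\times\lambda$.
It gives (\ref{vL}) and the lower bound in (\ref{two-sided}).
The function $N$ is lower semicomputable and $P$-integrable, so it is finite on $\R^P$.
This gives the upper bound.
\qed

\medskip
The second example is an absolutely continuous version of the counterexample of Bauwens \cite{B}.
The use of a lower semicomputable random real and the blind test that covers it are his.
We add the estimate on the density.

\begin{theorem}\label{ex-B}
Let $h:\Nb\to[0,\infty)$ be any function.
Let ${\cal C}_h$ be the class of computable probabilities $P$ on $\Omega^2$ such that
\[P\Bigl(\frac{dP}{d(P_X\times P_Y)}>n\Bigr)\leq h(n)\quad\text{for all sufficiently large }n.\]
(a) If $\liminf_nh(n)/\kappa(n)=0$, then every $P\in{\cal C}_h$ satisfies (\ref{vL}) for all $\y\in\R^{P_Y}$.\\
(b) Otherwise, there is $P\in{\cal C}_h$ for which (\ref{vL}) fails for $P_Y$-almost all $\y$.
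\end{theorem}
Proof)
Part (a) follows from Corollary~\ref{col-info} (b).

For (b), identify sequences with binary expansions of reals, and intervals with dyadic endpoints with clopen sets.
Take a computable sequence of dyadic rationals $0=\alpha_0<\alpha_1<\cdots$ whose limit $\alpha<1/2$ is ML-random (see \cite{BS}).
By universality there is $C$ with $\alpha_{i+1}-\alpha_i\leq C\m(4^{i+1})$ for all $i$.
Dividing the sequence by a power of $2$ preserves the randomness of its limit.
So we may assume that $C<\liminf_nh(n)/\kappa(n)$.

Put $I_i:=[\alpha_i,\alpha_{i+1})$.
Let $Z_i$ be the set of sequences whose bits in positions $i^2+1,\ldots,(i+1)^2$ are all $0$, so that $\lambda(Z_i)=2^{-2i-1}$.
Let $P$ have the following density w.r.t.\ $\lambda\times\lambda$:
\[\varphi(\x,\y):=\begin{cases}2^{2i+1}1_{Z_i}(\y)&\text{if }\x\in I_i,\\ 1&\text{if }\x\geq\alpha.\end{cases}\]
For $|w|=k^2$ we have
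\begin{equation}\label{formula}
2^{|w|}P(s,w)=\lambda(\Delta(s)\cap[\alpha_k,1])+\sum_{i<k,\ \Delta(w)\subseteq Z_i}2^{2i+1}\lambda(\Delta(s)\cap I_i).
\end{equation}
Thus $P$ is computable.
Also $P_X=\lambda$, and $P_Y$ has a density that is at least $1-\alpha>1/2$.
Consequently $dP/d(P_X\times P_Y)\leq2\varphi$, and for $n\geq2$,
\[P\Bigl(\frac{dP}{d(P_X\times P_Y)}>n\Bigr)\leq\sum_{i:\,4^{i+1}>n}(\alpha_{i+1}-\alpha_i)\leq C\kappa(n).\]
Hence $P\in{\cal C}_h$.

Let $\y\in\R^{\lambda,\alpha}$.
This holds for $P_Y$-almost all $\y$, and it implies $\y\in\R^{P_Y}$ because $\lambda\leq2P_Y$.
If $|w|=k^2$ and $s$ is a long prefix of $\alpha$, then $\Delta(s)\subseteq[\alpha_k,1]$, and (\ref{formula}) gives $P(s,w)=\lambda(s)\lambda(w)$.
So the conditional probability on $Y$, given that the first coordinate is $\alpha$, is $\lambda$.
Theorem~\ref{th-known} (b), with the coordinates exchanged, shows that $\alpha\in\R^P_{\y}$.

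On the other hand, randomness of $\y$ gives $k$ such that $\y\notin Z_i$ for all $i\geq k$.
By (\ref{formula}), $P(\cdot\vert\y)$ then has a density proportional to $\varphi(\cdot,\y)$.
This density vanishes on $[\alpha_k,\alpha)$ and is at most $2$ on $[\alpha,1]$.
The uniformly effectively open sets
\[U_n:=\bigcup_{i\geq k}[\alpha_k,\alpha_i+2^{-n-2})\]
contain $\alpha$ and satisfy $P(U_n\vert\y)\leq2^{-n-1}$.
Therefore $\alpha\notin\Hc^{P(\cdot\vert\y),\y}$.
\qed

\begin{thebibliography}{99}
\bibitem{AFR} N.~L. Ackerman, C.~E. Freer, and D.~M. Roy. Noncomputable conditional distributions. In {\it Proc.\ 26th IEEE Symposium on Logic in Computer Science}, 107--116, 2011.
\bibitem{B} B.~Bauwens. Conditional measure and the violation of van Lambalgen's theorem for Martin-L\"of randomness. {\it Theory Comput.\ Syst.}, 60, 2017. arXiv:1509.02884.
\bibitem{BST} B.~Bauwens, A.~Shen, and H.~Takahashi. Conditional probabilities and van Lambalgen's theorem revisited. {\it Theory Comput.\ Syst.}, 61, 2017. arXiv:1607.04240.
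\bibitem{BGHRS} L.~Bienvenu, P.~G\'acs, M.~Hoyrup, C.~Rojas, and A.~Shen. Algorithmic tests and randomness with respect to a class of measures. {\it Proc.\ Steklov Inst.\ Math.}, 274, 2011. arXiv:1103.1529.
\bibitem{BHMN} L.~Bienvenu, R.~H\"olzl, J.~S. Miller, and A.~Nies. Denjoy, Demuth, and density. {\it J.\ Math.\ Log.}, 14, 2014. arXiv:1308.6402.
\bibitem{BS} L.~Bienvenu and A.~Shen. Random semicomputable reals revisited. arXiv:1110.5028, 2011.
\bibitem{G} R.~M. Gray. {\it Entropy and Information Theory}. Springer, second edition, 2011.
\bibitem{KH} B.~Kjos-Hanssen. The probability distribution as a computational resource for randomness testing. {\it J.\ Log.\ Anal.}, 2(10):1--13, 2010.
\bibitem{KS} A.~Ku\v cera and T.~A. Slaman. Randomness and recursive enumerability. {\it SIAM J.\ Comput.}, 31:199--211, 2001.
\bibitem{vL} M.~van Lambalgen. {\it Random sequences}. PhD thesis, Universiteit van Amsterdam, 1987.
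\bibitem{T08} H.~Takahashi. On a definition of random sequences with respect to conditional probability. {\it Inform.\ and Comput.}, 206:1375--1382, 2008.
\bibitem{T11} H.~Takahashi. Algorithmic randomness and monotone complexity on product space. {\it Inform.\ and Comput.}, 209:183--197, 2011.
\bibitem{T13} H.~Takahashi. Generalization of van Lambalgen's theorem and blind randomness for conditional probabilities. arXiv:1310.0709.
\bibitem{T23} H.~Takahashi. Bayesian definition of random sequences with respect to conditional probabilities. {\it Inform.\ and Comput.}, 2023. arXiv:1701.06342.
\bibitem{VV} V.~G. Vovk and V.~V. V'yugin. On the empirical validity of the Bayesian method. {\it J.\ R.\ Stat.\ Soc.\ B}, 55(1):253--266, 1993.
\end{thebibliography}
\end{document}
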